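\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\order}{{\rm O}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\RSC}{{\rm RSC}}
\newcommand{\SC}{{\rm SC}}
\newcommand{\real}{{\mathbb R}}
\newcommand{\natu}{{\mathbb N}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks[1]

\begin{document}
\title[Admissible Objective Functions of Arbitrary Degree]{Admissible Objective Functions for Hierarchical Clustering: Arbitrary Degree and Tight Approximation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An objective function for hierarchical clustering is admissible if it is minimized exactly by the generating trees of the input whenever such trees exist. Ando and Tsukuba [arXiv 2026] determined the admissible sum-type and max-type objective functions with polynomial scaling functions of degree at most two. They proved that recursively taking $\phi$-approximate sparsest cuts gives an $\order(\phi)$-approximation for a family of cubic sum-type objective functions, and they left the complexity and approximability of max-type objective functions open.

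We extend both characterizations to every degree. Among all positive admissible sum-type objective functions, polynomial or not, we determine exactly those for which the recursive sparsest cut algorithm has ratio $\order(\phi)$. Its ratio on $n$ points is always $\order(\phi\log n)$, with an absolute constant, and the logarithm can be necessary. For every positive admissible polynomial max-type objective function, we give a deterministic $2^{\order(\sqrt{\log n})}$-approximation algorithm. This is optimal up to the constant in the exponent unless ${\rm NP}\subseteq{\rm DTIME}(N^{\order(\log N)})$, and every constant ratio is NP-hard to achieve.
\end{abstract}
\maketitle

\section{Introduction}

The input to hierarchical clustering is a set $X$ of $n$ points and a \emph{similarity matrix}, that is, a symmetric function $M\colon X\times X\to\real_+$. The output is a \emph{cluster tree}, a rooted binary tree $T$ with leaf set $X$. The leaves below a node form a \emph{cluster}, and the clusters of the two children of an internal node form a \emph{split}. We write $\mathcal S(T)$ for the set of splits. For disjoint $B,B'\subseteq X$, let $M(B,B')$ be the sum, and $K(B,B')$ the maximum, of $M(x,y)$ over $x\in B$ and $y\in B'$.

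Dasgupta~\cite{Das} proposed to choose $T$ by minimizing
\begin{align}\label{eq:sum}
\Gamma(T)=\sum_{\{B,B'\}\in\mathcal S(T)}M(B,B')\,g(|B|,|B'|)
\end{align}
with $g(a,b)=a+b$. He analyzed the recursive sparsest cut (RSC) algorithm, which divides every cluster along a $\phi$-approximate sparsest cut. Its ratio for this objective function is $\order(\phi)$~\cite{CC,CKMM}. For $g(a,b)=f(a+b)$ with $f$ strictly increasing and $f(0)=0$, Charikar and Chatziafratis~\cite[Theorem~2.6]{CC} proved the ratio $\order(c_f\phi)$, where $c_f$ is the maximum of $f(r)/(f(\lfloor r/2\rfloor)-f(\lfloor r/4\rfloor))$ over $2\le r\le n$. As they point out, this is useful for polynomial growth but not for exponential growth.

Cohen-Addad et al.~\cite{CKMM} asked which objective functions recover a hierarchy that is present in the data. A cluster tree is a \emph{generating tree} of $M$ if its internal nodes can be given weights, nondecreasing away from the root, so that $M(x,y)$ is the weight of the lowest common ancestor of any two distinct points $x,y$. An objective function is \emph{admissible} if, for every finite $X$ and every $M$ that has a generating tree, the optimal trees and the generating trees coincide. They gave a criterion for admissibility of~\eqref{eq:sum}, where the \emph{scaling function} $g\colon\natu\times\natu\to\real$ is any symmetric function and $\natu=\{1,2,\dots\}$.

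Ando and Tsukuba~\cite{AT}, whose work is the closest to ours, call~\eqref{eq:sum} a \emph{sum-type} objective function. They introduced the \emph{max-type} objective functions
\begin{align}\label{eq:max}
\Gamma(T)=\sum_{\{B,B'\}\in\mathcal S(T)}K(B,B')\,g(|B|,|B'|)
\end{align}
and found an admissibility criterion for them. For both types they listed the admissible polynomials $g$ of degree at most two. For sum-type cubics they gave a sufficient condition for admissibility, and under a stronger condition they proved that RSC has ratio $\order(\phi)$. They posed the complexity and approximability of minimizing~\eqref{eq:max} as an open problem.

In this paper, we begin with sum-type objective functions. We characterize the admissible polynomials of every degree by a normal form and an explicit finite set of inequalities (Theorem~\ref{th:sumpoly}), which reduces to one inequality for cubics. We then attach a quantity $\kappa_g(n)\le2+3\ln n$ to every positive admissible $g$ and prove that RSC has ratio at most $41\phi\kappa_g(n)$ (Theorem~\ref{th:rsc}). No growth assumption is made, and $\kappa_g$ can be bounded even when $g$ grows exponentially. The converse also holds: RSC has ratio $\order(\phi)$ if and only if $g$ or $\kappa_g$ is bounded (Theorem~\ref{th:dichotomy}).

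For max-type objective functions, we again characterize the admissible polynomials of every degree (Theorem~\ref{th:maxpoly}). We then answer the question of Ando and Tsukuba for all positive ones. The best ratio attainable in polynomial time is
\[
2^{\Theta(\sqrt{\log n})},
\]
unless ${\rm NP}\subseteq{\rm DTIME}(N^{\order(\log N)})$ (Theorems~\ref{th:alg} and~\ref{th:hard}). In contrast, Dasgupta's objective function admits the ratio $\order(\sqrt{\log n})$~\cite{ARV,CC,CKMM}. For $g(a,b)=ab$ and a $0/1$ matrix, the minimum of~\eqref{eq:max} is the least number of edges in a cograph containing the input graph. NP-hardness of exact minimization for this particular $g$ therefore already follows from El-Mallah and Colbourn~\cite{EC}.

Sections~\ref{sec:sum} and~\ref{sec:max} treat the two types in turn, each passing from the characterization to upper and then lower bounds. Section~\ref{sec:end} lists the remaining questions, and two auxiliary proofs are given in the appendices.

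\section{Admissible Sum-Type Objective Functions}\label{sec:sum}

Throughout this section, $\Gamma$ is given by~\eqref{eq:sum}. The following notation is used for both types. We write $\OPT(A)$ for the minimum of $\Gamma$ over cluster trees on $A\subseteq X$, and $\OPT=\OPT(X)$. The \emph{restriction} $T|A$ is the cluster tree on $A$ whose splits are the pairs $\{B\cap A,B'\cap A\}$, for $\{B,B'\}\in\mathcal S(T)$, with both sides nonempty. Finally, $z_+=\max\{z,0\}$.

\subsection{Characterization for Polynomial Scaling Functions}

Our starting point is the following criterion.

\begin{proposition}[Cohen-Addad et al.~\cite{CKMM}]\label{pr:ckmm}
A sum-type objective function is admissible if and only if
\begin{enumerate}[{\rm(i)}]
\item for $M\equiv1$, the value $\Gamma(T)$ depends only on the number of leaves of $T$, and
\item $g(a+1,b)>g(a,b)$ for all $a,b\in\natu$.
\end{enumerate}
\end{proposition}

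Condition (i) is solved by a telescoping identity, versions of which appear in~\cite{CKMM} and in the proof of~\cite[Lemma~3.2]{AT}.

\begin{lemma}\label{lm:F}
Let $G\colon\natu\times\natu\to\real$ be symmetric. The sum of $G(|B|,|B'|)$ over the splits of a cluster tree depends only on the number of leaves if and only if
\[
G(a,b)=F(a+b)-F(a)-F(b)
\]
for some $F\colon\natu\to\real$. In that case one can take $F(n)=\sum_{k=1}^{n-1}G(k,1)$, which is the value of the sum for $n$ leaves.
\end{lemma}
\begin{proof}
If $G$ has this form, the sum telescopes to $F(n)-nF(1)$. Conversely, let $F(n)$ be the common value for $n$ leaves. A tree whose root split has sizes $a,b$ gives the identity, and the case $b=1$ gives the formula for $F$.
\end{proof}

For $j\ge0$, define the homogeneous polynomial
\[
g_j(a,b)=\frac{(a+b)^{j+2}-a^{j+2}-b^{j+2}}{ab}=\sum_{i=0}^j\binom{j+2}{i+1}a^ib^{j-i}.
\]

\begin{theorem}\label{th:sumpoly}
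Let $g$ be a symmetric polynomial of degree $d$. The sum-type objective function is admissible if and only if $d\ge1$, $g=\sum_{j=0}^dc_jg_j$ with $c_d>0$, and $g(a+1,b)>g(a,b)$ for the finitely many $a,b\in\natu$ with
\[
a+b<\frac1{c_d}\sum_{j=1}^{d-1}(j+2)|c_j|.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lm:F} to $G(a,b)=ab\,g(a,b)$. The function $F(n)=\sum_{k=0}^{n-1}k\,g(k,1)$ is a polynomial without constant term, and its linear term cancels in $F(a+b)-F(a)-F(b)$. Hence condition (i) holds if and only if $g$ is a linear combination of the $g_j$. A constant $g$ violates (ii), so let $g=\sum_{j\le d}c_jg_j$ with $d\ge1$ and $c_d\ne0$.

Put $s=a+b$ and $D_j=(s+1)^j-s^j$. Since $\binom ji\le\binom{j+2}{i+1}\le(j+2)\binom ji$, we have
\[
D_j\le g_j(a+1,b)-g_j(a,b)\le(j+2)D_j.
\]
Moreover, $D_0=0$ and $D_{j+1}\ge(s+1)D_j$. Thus the terms with $j<d$ contribute at most $\frac{D_d}{s+1}\sum_{j=1}^{d-1}(j+2)|c_j|$ in absolute value to $g(a+1,b)-g(a,b)$. This difference therefore has the sign of $c_d$ whenever $s\ge\sum_{j=1}^{d-1}(j+2)|c_j|/|c_d|$. The theorem follows from Proposition~\ref{pr:ckmm}.
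\end{proof}

\begin{corollary}\label{co:sumcubic}
A symmetric polynomial of degree at most three gives an admissible sum-type objective function if and only if it has the form
\[
\lambda((a+b)^3-(a+b)ab)+\mu(2(a+b)^2-ab)+\nu(a+b)+\xi,
\]
where either $\lambda=0$, $\mu\ge0$ and $9\mu+\nu>0$, or $\lambda>0$ and
\begin{align}\label{eq:cubic}
\lambda(a^2+a+2s^2+2s+1)+\mu(a+3s+2)+\nu>0
\end{align}
at the point $a=\max\{1,\lfloor-\mu/(2\lambda)\rfloor\}$, $s=\max\{2,\lfloor-3\mu/(4\lambda)\rfloor\}$.
\end{corollary}
\begin{proof}
The four polynomials in the formula are positive multiples of $g_3,g_2,g_1,g_0$. With $s=a+b$, the left-hand side of~\eqref{eq:cubic} equals $g(a+1,b)-g(a,b)$, and it has to be positive for all integers $s>a\ge1$. This settles the case $\lambda=0$.

Let $\lambda>0$. The expression changes by $2\lambda a+\mu$ from $a-1$ to $a$, and by $4\lambda s+3\mu$ from $s-1$ to $s$. So the stated point minimizes it over $a\ge1$, $s\ge2$. This point satisfies $s>a$, because $a\ge2$ forces $-\mu/\lambda\ge4$.
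\end{proof}

The normal forms in~\cite{AT} have no constant term, so for both types they describe the case $g(0,0)=0$.

\subsection{Approximation Algorithm}

For the rest of this section, $g$ is an arbitrary positive scaling function for which $\Gamma$ is admissible. The \emph{density} of a bipartition $\{B,B'\}$ of $A$ is $M(B,B')/(|B||B'|)$, and $\SC(A)$ is the least density. Starting from $X$, the RSC algorithm divides each cluster $A$ with $|A|\ge2$ along a bipartition of density at most $\phi\,\SC(A)$. Let $\Gamma_{\RSC}$ be the value of its output.

Set $h(0)=S_0=0$ and, for $k\ge1$,
\[
h(k)=g(k,1),\qquad S_k=\sum_{j=1}^kjh(j),\qquad \delta_k=\frac{kh(k)}{S_k}.
\]
The function $h$ is strictly increasing. The quantity that governs the algorithm is
\begin{align}\label{eq:kappa}
\kappa_g(n)=\max_{1\le m<n}\ \frac1{h(m)}\sum_{k=1}^m\delta_kh(k).
\end{align}
Taking $m=1$ shows $\kappa_g(n)\ge1$. Since $\delta_k=1-S_{k-1}/S_k$, we have
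\begin{align}\label{eq:delta}
\delta_k\le1,\qquad\sum_{k=m+1}^{m'}\delta_k\le\ln\frac{S_{m'}}{S_m}\quad(1\le m\le m').
\end{align}

\begin{lemma}\label{lm:gh}
For $1\le a\le b$,
\[
\frac1a\sum_{k=b}^{a+b-1}h(k)\le g(a,b)\le\frac1{ab}\sum_{k=b}^{a+b-1}kh(k)\le2h(a+b-1).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lm:F} gives $ab\,g(a,b)=\sum_{j=0}^{a-1}\bigl((b+j)h(b+j)-jh(j)\bigr)$. Now use $0\le jh(j)\le jh(b+j)$ and $b+j\le2b$.
\end{proof}

As in~\cite{CC}, we decompose the optimal value into levels indexed by cluster size. In~\cite{CC,AT}, a cluster of size $r$ is charged to the levels between $r/4$ and $r/2$, which is the source of the growth assumption. We use fractional levels that can be charged all the way up to $r-1$. For $t\in\natu$, let
\[
\gamma_t(a,b)=\left(1-\frac{(t-\max\{a,b\})_+}{\min\{a,b\}}\right)_+.
\]
This is nondecreasing in $a$ and $b$ and nonincreasing in $t$. For $a\le b$, it is the fraction of the integers $b,\dots,a+b-1$ that are at least $t$. Fix an optimal tree $T^*$ and put
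\[
W_t(A)=\sum_{\{B,B'\}\in\mathcal S(T^*|A)}M(B,B')\,\gamma_t(|B|,|B'|).
\]
Define $W(z)=W_t(X)$ for $h(t-1)\le z<h(t)$ and $1\le t<n$, and $W(z)=0$ for $z\ge h(n-1)$. Then $W$ is a nonincreasing step function, and the first inequality of Lemma~\ref{lm:gh} gives
\begin{align}\label{eq:W}
\int_0^\infty W(z)\,dz=\sum_{t=1}^{n-1}(h(t)-h(t-1))W_t(X)\le\OPT.
\end{align}

\begin{lemma}\label{lm:level}
Let $1\le t\le k$, and let $\mathcal A$ be a family of disjoint subsets of $X$, each with more than $k$ points. Then
\[
\Bigl(\sum_{j=t}^kj\Bigr)\sum_{A\in\mathcal A}\SC(A)\le4W_t(X).
\]
\end{lemma}
\begin{proof}
Disjointness and the monotonicity of $\gamma_t$ give $\sum_{A\in\mathcal A}W_t(A)\le W_t(X)$. It therefore suffices to prove $\SC(A)\sum_{j=t}^kj\le4W_t(A)$ for a single set $A$ of size $r>k$.

Descend from the root of $T^*|A$, always to a larger child, and let $A'$ be the last cluster with more than $t$ points. Let $\{P,Q\}$ be its split, with $a=|P|\le b=|Q|$. Then $b\le t<a+b$, so $b\ge(t+1)/2$ and $\gamma:=\gamma_t(a,b)=(a+b-t)/a$. Put $U=A\setminus A'$. Every pair in $U\times A'$ is separated by a split one side of which contains $A'$, and $\gamma_t=1$ for such a split. Hence
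\begin{align*}
W_t(A)&\ge M(U,A')+\gamma M(P,Q)\\
&\ge(1-\gamma)M(U,A')+\gamma M(U\cup P,Q)\\
&\ge\SC(A)\,b\,(|U|+\gamma a)=\SC(A)\,b\,(r-t).
\end{align*}
This holds for every $1\le t<r$. If $t\ge\lfloor r/2\rfloor$, then $b\ge r/4$, and we conclude from $\sum_{j=t}^kj\le r(r-t)$. Otherwise $W_t(A)\ge W_{\lfloor r/2\rfloor}(A)\ge\SC(A)r^2/8$, and we conclude from $\sum_{j=t}^kj\le r^2/2$.
\end{proof}

Next we select the levels to be charged. For $1\le k<n$, define $\theta_k\in(0,h(k))$ by
\begin{align}\label{eq:theta}
\sum_{j=1}^kj\,(h(j)-\theta_k)_+=\frac{S_k}2.
\end{align}

\begin{lemma}\label{lm:charge}
We have
\[
\sum_{k=1}^{n-1}\delta_k\int_{\theta_k}^{h(k)}W(z)\,dz\le(4\kappa_g(n)+\ln3)\int_0^\infty W(z)\,dz.
\]
\end{lemma}
\begin{proof}
The function $W$ is a nonnegative combination of indicator functions of intervals $[0,H)$, so we may replace it by one such indicator. Let $m\in\{0,\dots,n-1\}$ be largest with $h(m)\le4H$. The terms with $k\le m$ sum to at most $\sum_{k\le m}\delta_kh(k)\le4\kappa_g(n)H$.

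A term with $k>m$ is at most $\delta_kH$, and it vanishes unless $\theta_k<H$. In the latter case $h(j)-\theta_k\ge\frac34h(j)$ for $m<j\le k$. Then~\eqref{eq:theta} gives $S_k/2\ge\frac34(S_k-S_m)$, that is, $S_k\le3S_m$. So there are no such terms if $m=0$, and otherwise they sum to at most $H\ln3$ by~\eqref{eq:delta}.
\end{proof}

\begin{theorem}\label{th:rsc}
For every admissible sum-type objective function with $g>0$ and every input with $n\ge2$ points,
\[
\Gamma_{\RSC}\le41\,\phi\,\kappa_g(n)\,\OPT\qquad\text{and}\qquad\kappa_g(n)\le2+3\ln n.
\]
\end{theorem}
\begin{proof}
Suppose that the algorithm divides $A$ into parts of sizes $a\le b$. By Lemma~\ref{lm:gh}, this split costs at most $\phi\,\SC(A)\sum_{k=b}^{a+b-1}kh(k)$. An index $k$ occurs in this sum exactly when $A$ is minimal among the output clusters with more than $k$ points. For fixed $k$ these clusters are disjoint, as observed in~\cite{CC}. Writing $\sigma_k$ for the sum of their values $\SC(A)$, we obtain
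\[
\Gamma_{\RSC}\le\phi\sum_{k=1}^{n-1}kh(k)\sigma_k=\phi\sum_{k=1}^{n-1}\delta_kS_k\sigma_k.
\]
Lemma~\ref{lm:level} says that $\sigma_k\sum_{j\le k,\,h(j)>z}j\le4W(z)$ for $0\le z<h(k)$. Integrating from $\theta_k$ to $h(k)$ and using~\eqref{eq:theta} yields $S_k\sigma_k\le8\int_{\theta_k}^{h(k)}W(z)\,dz$. By Lemma~\ref{lm:charge} and~\eqref{eq:W},
\[
\Gamma_{\RSC}\le8\phi(4\kappa_g(n)+\ln3)\OPT\le41\phi\kappa_g(n)\OPT.
\]

To bound $\kappa_g(n)$, fix $1\le m<n$ and let $k_0$ be least with $h(k_0)\ge h(m)/m$. The indices $k<k_0$ contribute at most $h(m)$ to the sum in~\eqref{eq:kappa}. Since $S_m/S_{k_0}\le m^3$, the others contribute at most $(1+3\ln m)h(m)$ by~\eqref{eq:delta}.
\end{proof}

If $g$ is a polynomial of degree $d$, Theorem~\ref{th:sumpoly} gives $h(k)=\Theta(k^d)$ with $d\ge1$. Then $\delta_k=\order(1/k)$ and $\kappa_g$ is bounded. In this case the ratio $\order(\phi)$ can also be deduced from~\cite{CC} by comparing $g$ with $(a+b)^d$. An example outside the reach of that comparison is
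\[
g(a,b)=\frac{(2^a-1)(2^b-1)}{ab}.
\]
It is strictly increasing and corresponds to $F(n)=2^n-1$ in Lemma~\ref{lm:F}, so $\Gamma$ is admissible. Here $h(k+1)\ge\frac43h(k)$, and hence $\kappa_g(n)\le4$.

\subsection{Characterization of the Objective Functions with Ratio $\order(\phi)$}\label{sec:lower}

We now show that the factor $\kappa_g$ cannot be dropped. The instance has harmonic weights, like the familiar bad example for the greedy set cover algorithm. Let $\ell_p=\sum_{j=2}^p1/(2j)$.

\begin{lemma}\label{lm:stars}
Let $m\ge1$, $p\ge2$, $q=\lfloor1/\delta_m\rfloor$ and $n=m+pq$. Then $1\le q\le m$, and there is an input with $n$ points on which every run of RSC with $\phi=1$ satisfies
\[
\frac{\Gamma_{\RSC}}{\OPT}\ge\frac{h(m)\ell_p}{3h(n-1)+h(p)\ell_p}.
\]
\end{lemma}
\begin{proof}
From $1/\delta_m=1+S_{m-1}/(mh(m))\le m$ we get $1\le q\le m$ and $S_{m-1}/m\le qh(m)$. Take a \emph{core} of $m$ points with mutual similarity $1/m$, together with $q$ stars. Each star has a center, with similarity $1/m$ to every core point, and pendant points indexed by $j=2,\dots,p$. The pendant point $j$ has similarity $1/(2j)$ to its center. All other similarities are zero.

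Let $A$ consist of the core, all centers, and at least one pendant point. Let $j$ be the largest index present and $w=1/(2j)$. Consider a bipartition $\{Y,A\setminus Y\}$, where $Y$ contains at most half of the core. Each core point or center in $Y$ has total similarity at least $1/2=jw$ to the core points outside $Y$, and each star has at most $j$ points in $A$. Each pendant point in $Y$ whose center lies outside $Y$ contributes at least $w$. Hence $M(Y,A\setminus Y)\ge w|Y|$, and the density is at least $w/(|A|-1)$. Equality holds exactly when $Y$ is a single pendant point of index $j$. Thus RSC removes the pendant points one at a time while the core is intact, and $\Gamma_{\RSC}\ge qh(m)\ell_p$.

Another tree first removes the stars one at a time, at cost at most $2h(n-1)$ each by Lemma~\ref{lm:gh}. It then removes the pendant points from each star, at cost at most $h(p)\ell_p$ per star. Any tree on the core costs $S_{m-1}/m\le qh(n-1)$. So $\OPT\le q(3h(n-1)+h(p)\ell_p)$.
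\end{proof}

\begin{theorem}\label{th:dichotomy}
For an admissible sum-type objective function with $g>0$, the RSC algorithm has ratio $\order(\phi)$ if and only if $g$ is bounded or $\sup_n\kappa_g(n)<\infty$. In all other cases its ratio is unbounded even for $\phi=1$.
\end{theorem}
\begin{proof}
\noindent[The ``if'' part:] If $g$ is bounded, every tree is within the factor $\sup g/g(1,1)$ of the optimum. If $\kappa_g$ is bounded, Theorem~\ref{th:rsc} applies.

\noindent[The ``only if'' part:] Suppose that $g$ and $\kappa_g$ are unbounded. By Lemma~\ref{lm:gh}, so is $h$. Fix $p\ge2$, choose $m_0$ with $h(m_0)\ge h(p)\ell_p$, and put $\Lambda=1+2p(p+1)$. We claim that there are $m'\ge m\ge m_0$ with
\begin{align}\label{eq:plateau}
h(m')\le2h(m)\qquad\text{and}\qquad S_{m'}>\Lambda S_m.
\end{align}
If not, then by~\eqref{eq:delta} the sum of $\delta_k$ over each set $\{k\ge m_0\mid2^i\le h(k)<2^{i+1}\}$, $i\in\mathbb Z$, is at most $1+\ln\Lambda$. Summing a geometric series gives $\kappa_g(n)\le m_0+4(1+\ln\Lambda)$ for all $n$, a contradiction.

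Apply Lemma~\ref{lm:stars} to $m$ and $p$. If $m'<n-1$, then $m'-m<pq$ and $m'\le(p+1)m$, so
\[
S_{m'}-S_m\le pq\cdot(p+1)m\cdot2h(m)\le2p(p+1)S_m,
\]
contrary to~\eqref{eq:plateau}. Hence $h(n-1)\le2h(m)$, and the ratio is at least $\ell_p/7$. This tends to infinity with $p$.
\end{proof}

The same instances attain the logarithmic bound of Theorem~\ref{th:rsc}. The proof is in Appendix~\ref{ap:log}.

\begin{proposition}\label{pr:log}
There is an admissible sum-type objective function with $g>0$ for which RSC with $\phi=1$ has ratio $\Omega(\log n)$ for infinitely many $n$.
\end{proposition}

\section{Admissible Max-Type Objective Functions}\label{sec:max}

From now on $\Gamma$ is given by~\eqref{eq:max}. We first determine the admissible polynomials and then prove matching bounds on their approximability.

\subsection{Characterization for Polynomial Scaling Functions}\label{sec:maxchar}

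In this section $g(a,b)$ is read as $0$ when $a=0$ or $b=0$, even if $g$ is a polynomial with a constant term.

\begin{proposition}[Ando and Tsukuba~{\cite[Theorem~3.1]{AT}}]\label{pr:at}
A max-type objective function is admissible if and only if
\begin{enumerate}[{\rm(i)}]
\item for $M\equiv1$, the value $\Gamma(T)$ depends only on the number of leaves of $T$, and
\item for all nonnegative integers $a,b,a',b'$ of which at most one is zero,
\[
\Phi:=g(a+a',b+b')-g(a,b)-g(a',b')>0.
\]
\end{enumerate}
\end{proposition}

The proof of sufficiency in~\cite{AT} uses $g>0$, which does not follow from (i) and (ii), as $g(a,b)=ab-2$ shows. Appendix~\ref{ap:sign} gives a proof that covers all signs. For $j\ge2$, let $P_j(a,b)=(a+b)^j-a^j-b^j$.

\begin{theorem}\label{th:maxpoly}
Let $g$ be a symmetric polynomial of degree $d$. The max-type objective function is admissible if and only if $d\ge2$, $g=c_0+\sum_{j=2}^dc_jP_j$ with $c_d>0$, and condition {\rm(ii)} of Proposition~\ref{pr:at} holds for the finitely many quadruples with
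\[
a+b+a'+b'\le\frac{C}{2c_d},\qquad\text{where }C=2|c_0|+\sum_{j=2}^{d-1}j^2|c_j|.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lm:F} to $G=g$. Since $F(n)=\sum_{k=1}^{n-1}g(k,1)$ is a polynomial, (i) is equivalent to $g=c_0+\sum_{j\ge2}c_jP_j$. A constant $g$ violates (ii) at $(1,1,1,0)$, so let $d\ge2$ and $c_d\ne0$.

Take a quadruple as in (ii) and disjoint sets $A,B,A',B'$ of these sizes. Put $s=a+b+a'+b'$ and $e=ab'+a'b\ge1$. The number $P_j(a,b)$ counts the sequences of length $j$ in $A\cup B$ that meet both $A$ and $B$. Consequently, the value $\Phi_j$ of $\Phi$ for $P_j$ counts the sequences in the union of the four sets that meet both $A$ and $B'$, or both $A'$ and $B$. Considering the first two positions for the lower bound, and all pairs of positions for the upper bound, we get
\[
2es^{j-2}\le\Phi_j\le j^2es^{j-2}.
\]
The constant $c_0$ contributes $0$ to $\Phi$ if one entry is zero. Otherwise it contributes $-c_0$, and then $e\ge s/2$. Thus $|\Phi-c_d\Phi_d|\le Ces^{d-3}$, and $\Phi$ has the sign of $c_d$ whenever $s>C/(2|c_d|)$.
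\end{proof}

\begin{corollary}
A symmetric polynomial of degree at most three gives an admissible max-type objective function if and only if it equals $\lambda ab(a+b)+\mu ab+\nu$ with
\[
\lambda\ge0,\qquad4\lambda+\mu>0,\qquad\nu<12\lambda+2\mu.
\]
\end{corollary}
\begin{proof}
The form is forced by Theorem~\ref{th:maxpoly}. With $s$ as above, expansion gives
\[
\Phi=ab'\bigl(\lambda(s+a'+b)+\mu\bigr)+a'b\bigl(\lambda(s+a+b')+\mu\bigr)-\chi\nu,
\]
where $\chi=1$ if all four entries are positive and $\chi=0$ otherwise. The quadruples $(a,1,1,0)$ and $(1,1,1,1)$ show that the three inequalities are necessary. They are sufficient because $s+a'+b$ and $s+a+b'$ are always at least $4$, and are at least $6$ when $\chi=1$.
\end{proof}

\subsection{Approximation Algorithm}

For the rest of this section, fix a polynomial $g$ of degree $d$ that is positive on $\natu\times\natu$ and makes $\Gamma$ admissible. Implied constants may depend on $g$, and similarities are rational numbers written in binary. The count used above gives $2ab(a+b)^{j-2}\le P_j(a,b)\le j^2ab(a+b)^{j-2}$, so $c_dP_d$ dominates the other terms of $g$ uniformly as $a+b\to\infty$. By positivity, there are constants $\alpha,\beta>0$ such that, for all $a,b\in\natu$,
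\begin{align}\label{eq:ab}
\alpha\min\{a,b\}(a+b)^{d-1}\le g(a,b)\le\beta\min\{a,b\}(a+b)^{d-1}.
\end{align}

Both of our bounds pass through a flat partitioning problem. A \emph{priced partition} of $A\subseteq X$ is a partition together with a function $q\colon A\to\real_+$, constant on each part, such that
\[
M(x,y)\le\max\{q(x),q(y)\}\quad\text{whenever $x$ and $y$ lie in different parts.}
\]
Its \emph{cost} is $q(A)=\sum_{x\in A}q(x)$. For $|A|\ge2$, let $\pi(A)$ be the least cost of a priced partition whose parts have at most $|A|/2$ points.

\begin{lemma}\label{lm:flat}
Let $|A|=r\ge2$.
\begin{enumerate}[{\rm(a)}]
\item Given a priced partition of $A$, any cluster trees on its parts can be joined into a cluster tree on $A$ at additional cost at most $\beta r^{d-1}q(A)$.
\item $\OPT(A)\ge\alpha(r/2)^{d-1}\pi(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Split off the parts one at a time, in nonincreasing order of price. The maximum similarity between a part and the later parts is at most its price, so~\eqref{eq:ab} gives the bound.

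(b) In an optimal tree on $A$, descend to a larger child until the cluster has at most $r/2$ points. This cluster becomes a part of price $0$. For each split $\{B,B'\}$ passed on the way, the side $B$ that was not followed becomes a part of price $K(B,B')$. This is a priced partition with parts of size at most $r/2$. By~\eqref{eq:ab}, each of these splits costs at least $\alpha(r/2)^{d-1}|B|K(B,B')$.
\end{proof}

We approximate $\pi(A)$ using spreading constraints~\cite{ENRS}, ball growing~\cite{LR}, and the interval rounding familiar from vertex separators (see~\cite{FHL}). The additional difficulty is that the points that receive one price must themselves be separated from their more similar neighbors, at a higher price. We lose a constant factor for each price level, and we balance this loss against the spacing of the levels.

\begin{lemma}\label{lm:round}
Given $A$ with $|A|=r\ge2$, one can find in deterministic polynomial time a priced partition with parts of size at most $11r/12$ and cost at most $2^{\order(\sqrt{\log r})}\pi(A)$.
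\end{lemma}
\begin{proof}
Write $\pi=\pi(A)$. Let $\omega\ge0$ be least such that the graph formed by the pairs with $M(x,y)>\omega$ has no component with more than $r/2$ points. Pricing these components at $\omega$ shows $\pi\le r\omega$ and settles the case $\omega=0$. Let $\omega>0$. In an optimal priced partition, no pair whose similarity exceeds the largest price is separated. So the largest price is at least $\omega$, and $\omega\le\pi\le r\omega$. Put
\[
\ell=\lceil\sqrt{\log_2r}\rceil,\qquad R=2^\ell,\qquad k=2\ell,\qquad w_i=R^i\omega/r\quad(0\le i\le k).
\]
Then $rw_0\le\pi\le w_k$.

\smallskip\noindent[The relaxation:] Minimize $\sum_{i=1}^k\sum_{x\in A}w_ip_i(x)$ over pseudometrics $\rho\colon A\times A\to[0,1]$ and functions $p_1,\dots,p_k\colon A\to[0,1]$, subject to
\begin{align}
\textstyle\sum_{y\in A}\rho(x,y)&\ge r/2&&\text{for all }x,\label{lp1}\\
|p_i(x)-p_i(y)|&\le\rho(x,y)&&\text{for all }i,x,y,\label{lp2}\\
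\rho(x,y)&\le p_i(x)+p_i(y)&&\text{if }w_{i-1}<M(x,y)\le w_i,\label{lp3}\\
\rho(x,y)&=0&&\text{if }M(x,y)>w_k.\label{lp4}
\end{align}
This is a linear program of polynomial size. Given an optimal priced partition with prices $q^*$, let $\rho$ indicate separation and let $p_i(x)$ indicate $q^*(x)>w_{i-1}$. All constraints hold, the last because $q^*\le\pi\le w_k$. Also $\sum_iw_ip_i(x)\le2Rq^*(x)$. So the program has value at most $2R\pi$. Fix an optimal solution.

\smallskip\noindent[Two distant sets:] By~\eqref{lp1}, a ball of radius $1/4$ has at most $2r/3$ points. Let $J=\lceil\log_2r\rceil$ and $\varepsilon=1/(4J)$. Start with $U=A$ and $Z=\emptyset$, and repeat the following while $|A\setminus U|<r/6$. Pick $x\in U$ and put $U_j=\{y\in U\mid\rho(x,y)\le j\varepsilon\}$. Some $j\in\{0,\dots,J-1\}$ has $|U_{j+1}|\le2|U_j|$, since otherwise $|U_J|>r$. Add $U_j$ to $Z$ and delete $U_{j+1}$ from $U$.

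At the end $|Z|\ge r/12$ and $|U|\ge r/6$. The function $f(x)=\min_{z\in Z}\rho(x,z)$ is $1$-Lipschitz, vanishes on $Z$, and exceeds $\varepsilon$ on $U$.

\smallskip\noindent[Rounding:] Define families of functions on $A$ by
\[
\mathcal F_0=\{f\},\qquad\mathcal F_i=\{u,\ u-2^{i-1}p_i,\ u+2^{i-1}p_i\mid u\in\mathcal F_{i-1}\}.
\]
Then $|\mathcal F_i|\le3^i$, and by~\eqref{lp2} every member of $\mathcal F_i$ is $2^i$-Lipschitz. Take $t\in(0,\varepsilon)$ different from all values of the functions in $\mathcal F_k$. Let $Y_0=A$ and, for $1\le i\le k$,
\[
Y_i=\{x\in A\mid |u(x)-t|\le2^{i-1}p_i(x)\text{ for some }u\in\mathcal F_{i-1}\}.
\]
By the choice of $t$, membership of $x$ in $Y_i$ is determined by the signs of $u(x)-t$ for $u\in\mathcal F_i$. Set $q(x)=\max\{w_i\mid x\in Y_i\}$. Put two points in the same part if they have the same price and the same sign of $f-t$. Every part misses $Z$ or $U$, so it has at most $11r/12$ points.

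To see that this is a priced partition, suppose $M(x,y)>\max\{q(x),q(y)\}$. If $M(x,y)>w_k$, then by~\eqref{lp4} all functions in $\mathcal F_k$ agree at $x$ and $y$, so the two points share a part. Otherwise $w_{i-1}<M(x,y)\le w_i$ for some $i\ge1$, and neither point belongs to any $Y_j$ with $j\ge i$. If $t$ lay between $u(x)$ and $u(y)$ for some $u\in\mathcal F_{i-1}$, then~\eqref{lp3} would give
\[
|u(x)-t|+|u(y)-t|\le2^{i-1}\rho(x,y)\le2^{i-1}(p_i(x)+p_i(y)),
\]
which puts $x$ or $y$ in $Y_i$. So $u(x)-t$ and $u(y)-t$ have the same sign for every $u\in\mathcal F_{i-1}$, including $f$. In particular $x$ and $y$ belong to the same sets $Y_j$ with $j<i$. They have the same price and share a part.

If $t$ is uniform in $(0,\varepsilon)$, then $x\in Y_i$ has probability at most $3^{i-1}2^ip_i(x)/\varepsilon$ for $i\ge1$. The expected cost is therefore at most
\[
rw_0+\frac{6^k}{\varepsilon}\cdot2R\pi\le2^{\order(\sqrt{\log r})}\pi.
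\]
The outcome changes only at the at most $3^kr$ excluded values of $t$. Trying one $t$ in each of the intervals they determine finds the cheapest outcome in polynomial time.
\end{proof}

\begin{theorem}\label{th:alg}
There is a deterministic polynomial-time algorithm, independent of $g$, that achieves the ratio $2^{\order(\sqrt{\log n})}$ for every admissible max-type objective function with a positive polynomial scaling function $g$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lm:round} to $X$, recurse on the parts with at least two points, and join the resulting trees as in Lemma~\ref{lm:flat}(a). The recursion has depth $\order(\log n)$. By Lemmas~\ref{lm:flat} and~\ref{lm:round}, the joining step for a set $A$ costs at most $2^{\order(\sqrt{\log n})}\OPT(A)$.

The sets $A$ at any one depth are disjoint, so it remains to prove $\sum_A\OPT(A)\le\OPT$ for disjoint sets. Proposition~\ref{pr:at}(ii) and $g>0$ imply $g(a+a',b+b')\ge g(a,b)+g(a',b')$ for all nonnegative integers. Hence every split $\{B,B'\}$ of an optimal tree $T^*$ satisfies $\sum_Ag(|B\cap A|,|B'\cap A|)\le g(|B|,|B'|)$. Passing to subsets does not increase $K$, so $\sum_A\Gamma(T^*|A)\le\Gamma(T^*)$.
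\end{proof}

\subsection{Hardness of Approximation}

The next theorem shows that the loss of a constant factor for each price level is inherent.

\begin{theorem}\label{th:hard}
Fix an admissible max-type objective function with a positive polynomial scaling function. Approximating its minimum within any constant factor is NP-hard. Moreover, there is $\zeta>0$ such that no polynomial-time algorithm has ratio $2^{\zeta\sqrt{\log n}}$, unless ${\rm NP}\subseteq{\rm DTIME}(N^{\order(\log N)})$.
\end{theorem}

We reduce from the three-terminal cut problem. The reduction from Max Cut by Dahlhaus et al.~\cite{DJPSY}, combined with the PCP theorem~\cite{ALMSS}, gives the following.

\begin{proposition}[\cite{ALMSS,DJPSY}]\label{pr:mwc}
There is $\epsilon\in(0,1)$ such that, given a multigraph $H$ with terminals $s,t,z$ and an integer $1\le c\le|E(H)|$, it is NP-hard to distinguish between these cases.
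\begin{enumerate}
\item[{\rm Yes:}] Some partition of $V(H)$ into three classes, each containing one terminal, cuts at most $c$ edges.
\item[{\rm No:}] Every partition of $V(H)$ that puts the terminals in three different classes cuts at least $c'=\lceil(1+\epsilon)c\rceil$ edges.
\end{enumerate}
\end{proposition}

We amplify the gap by substituting the instance for its own edges. This is a standard device, used for example for sparsest cut in~\cite{GTW}. It applies here because a priced partition that separates two points of low price is forced to create a third part.

Let $N=|V(H)|+2|E(H)|$, so that $c'\le N$. For an integer $1\le k\le N$, we now set
\[
R=N^3,\qquad w_i=R^{k-i},\qquad V_i=(c')^iR^k\qquad(0\le i\le k),
\]
and $m_i=V_i/w_{i-1}=(c')^iR^{i-1}$ for $i\ge1$. We define edge-weighted graphs $Q_0,\dots,Q_k$. Each has two \emph{poles} $s,t$, and its other, \emph{inner}, vertices have integer masses.
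\begin{itemize}
\item $Q_0$ is the path $s,z,t$. Both edges have weight $w_0$, and $z$ has mass $1$.
\item For $i\ge1$, start from $H$ and give mass $m_i$ to every vertex other than $s,t$. Replace each edge by a new copy of $Q_{i-1}$ whose poles are the ends of that edge. Then add edges $zs$ and $zt$ of weight $w_i$. The result is $Q_i$.
\end{itemize}
Let $B_i$ be the total inner mass of $Q_i$. We have $B_0=1$ and $B_i\le N(m_i+B_{i-1})$. Induction gives $B_{i-1}\le m_i$ and $B_i\le2Nm_i$, whence
\begin{align}\label{eq:mass}
w_iB_i\le2V_i/N^2\qquad(1\le i\le k).
\end{align}

Put $V=V_k$ and $L=R^{k+1}$. Take $L$ \emph{hubs} of mass $LV$, and connect every two hubs by a copy of $Q_k$ with these hubs as poles. To obtain $X$, replace every vertex by as many points as its mass. Points of adjacent vertices have the weight of the edge as their similarity, and all other similarities are zero. Since $w_k=1$, inequality~\eqref{eq:mass} gives $B_k\le V/2$, so
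\begin{align}\label{eq:n}
L^2V\le n\le\tfrac54L^2V=N^{\order(k)}.
\end{align}

\begin{lemma}\label{lm:yes}
In the Yes case, $\OPT=\order(\eta n^d)$, where $\eta=(1+\epsilon)^{-k}+2/N$.
\end{lemma}
\begin{proof}
We keep the points of each vertex together, so we may speak of priced partitions of $Q_i$, with prices weighted by mass. We claim that $Q_i$ has a priced partition of cost at most $((c/c')^i+2i/N^2)V_i$ in which the poles lie in different parts, both of price $0$. For $Q_0$, take three singletons and give $z$ the price $w_0=V_0$.

For $i\ge1$, begin with the three classes of $H$. A copy of $Q_{i-1}$ on an uncut edge is added entirely to the class of its poles. On a cut edge, use the partition given by induction, and merge the part of each pole with the class of that pole. Give price $w_i$ to the resulting part of $z$ and price $0$ to the parts of $s$ and $t$. The other parts keep their prices.

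Within a copy on a cut edge, no price has decreased and no further pair has been separated. The edges $zs$ and $zt$ are covered by the price of $z$. So this is a priced partition. Its cost is at most $c$ times the bound for $Q_{i-1}$, plus $w_iB_i$. The claim follows from $V_i=c'V_{i-1}$ and~\eqref{eq:mass}.

Use this partition on every copy of $Q_k$, and merge the parts that contain the same hub. The cost is at most $L^2\eta V\le\eta n$, and every part has at most $2LV\le2n/L$ points. Joining the parts costs $\order(\eta n^d)$ by Lemma~\ref{lm:flat}(a). All similarities are at most $R^k$, so by Lemma~\ref{lm:F} and~\eqref{eq:ab} any tree on a part $P$ costs at most $\beta R^k|P|^d$. Since $d\ge2$, these costs sum to at most $\beta R^kn(2n/L)^{d-1}=\order(n^d/R)=\order(\eta n^d)$.
\end{proof}

\begin{lemma}\label{lm:no}
In the No case, $\OPT=\Omega(n^d)$.
\end{lemma}
\begin{proof}
Fix a priced partition of $X$ whose parts have at most $n/2$ points. Call a copy of $Q_i$ \emph{active} if there are points $x$ and $y$, one from each pole, that lie in different parts and have prices below $w_i$. We show by induction that the inner points of an active copy of $Q_i$ have total price at least $V_i$.

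Every point of $z$ is separated from $x$ or from $y$, and it has similarity $w_i$ to both. So its price is at least $w_i$. This proves the case $i=0$. As prices are constant on parts, it also shows that every point of $z$ is separated from both $x$ and $y$.

For $i\ge1$, represent the poles by $x$ and $y$, and every other vertex of $H$ by a point of least price. If some representative has price at least $w_{i-1}$, its vertex is inner, and the points of that vertex have total price at least $m_iw_{i-1}=V_i$. Otherwise, consider the partition of $V(H)$ induced by the representatives. It separates the three terminals, so it cuts at least $c'$ edges. The copies of $Q_{i-1}$ on these edges are active and have disjoint sets of inner points. Their total price is at least $c'V_{i-1}=V_i$, which completes the induction.

Call a point of a hub \emph{cheap} if its price is below $w_k=1$. By~\eqref{eq:n}, the hubs contain at least $4n/5$ points. If at least $n/20$ of these are not cheap, the cost is at least $n/20$. Otherwise there are at least $3n/4$ cheap points. For each of them, at least $3n/4-n/2-n/L\ge n/8$ cheap points lie both in another part and in another hub. This gives at least $3n^2/64$ unordered pairs, and two given hubs account for at most $(n/L)^2$ of them. So at least $3L^2/64$ copies of $Q_k$ are active, and the cost is at least $3L^2V/64\ge3n/80$.

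Thus $\pi(X)\ge3n/80$, and Lemma~\ref{lm:flat}(b) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
The reduction takes time $N^{\order(k)}$. By Lemmas~\ref{lm:yes} and~\ref{lm:no}, it creates a gap of $\Omega(1/\eta)$, where the implied constant depends only on $g$. We may assume that $N$ is as large as we wish.

For constant $k$ the reduction is polynomial, and a suitable $k$ makes the gap exceed any prescribed constant. For $k=\lceil\log_2N\rceil$, the time is $N^{\order(\log N)}$ and $\log n=\order(\log^2N)$. The gap is then $N^{\Omega(1)}\ge2^{\Omega(\sqrt{\log n})}$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The characterizations of Ando and Tsukuba~\cite{AT} extend to polynomials of every degree. For sum-type objective functions with $g>0$, the single sequence $g(k,1)$ decides whether recursive sparsest cut has ratio $\order(\phi)$. Max-type objective functions turn out to be much harder to optimize. For every positive admissible polynomial, the best polynomial-time ratio is $2^{\Theta(\sqrt{\log n})}$ under the assumption of Theorem~\ref{th:hard}, which exceeds every power of $\log n$.

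Several questions remain. The lower bounds of Section~\ref{sec:lower} concern RSC only, and other algorithms may do better on the objective functions where it fails. For max-type objective functions, we have not determined the constant in the exponent, nor the approximability for general nonpolynomial scaling functions.

\appendix
\section{Proof Deferred from Section~\ref{sec:lower}}\label{ap:log}

\begin{proof}[Proof of Proposition~\ref{pr:log}]
Let $N_i=4^{3^i}$ for $i\ge0$. For integers $k\ge0$ and $a,b\ge1$, put
\[
w(k)=\max\bigl(\{1\}\cup\{N_i\mid N_i\le k\}\bigr)+\frac k{k+1},\qquad
g(a,b)=\frac1{ab}\sum_{u=0}^{a-1}\sum_{v=0}^{b-1}w(u+v).
\]
Since $w$ is positive and strictly increasing, $g$ is positive and strictly increasing in each argument. Define $F$ by $F(0)=F(1)=0$ and $F(k+2)-2F(k+1)+F(k)=w(k)$. The double sum telescopes to $F(a+b)-F(a)-F(b)$. So $\Gamma$ is admissible by Proposition~\ref{pr:ckmm} and Lemma~\ref{lm:F}.

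Apply Lemma~\ref{lm:stars} with $p=N_i$, $i\ge1$, and $m=2p$. Then $p\le n\le2p(p+1)\le p^3=N_{i+1}$. As $h(k)$ is the mean of $w(0),\dots,w(k-1)$, we have
\[
h(m)\ge p/2,\qquad h(n-1)\le p+1,\qquad h(p)\le p^{1/3}+1.
\]
The ratio is therefore $\Omega(\ell_p)=\Omega(\log n)$.
\end{proof}

\section{Proof Deferred from Section~\ref{sec:maxchar}}\label{ap:sign}

\begin{proof}[Proof of sufficiency in Proposition~\ref{pr:at}]
Assume (i) and (ii), and let $F(m)$ be the value of a tree with $m$ leaves for $M\equiv1$. Let $M$ have a generating tree. For $\theta\ge0$, let $\Gamma_\theta$ be the objective function for the $0/1$ matrix that indicates $M(x,y)>\theta$. Then $\Gamma(T)=\int_0^\infty\Gamma_\theta(T)\,d\theta$. Because $M$ has a generating tree, the relation ``$x=y$ or $M(x,y)>\theta$'' is an equivalence relation. Let $C_1,\dots,C_l$ be its classes.

Consider a split $\{B,B'\}$ of any tree $T$, and put $a_i=|B\cap C_i|$ and $b_i=|B'\cap C_i|$. If $K(B,B')\le\theta$, the split contributes $0=\sum_ig(a_i,b_i)$ to $\Gamma_\theta(T)$. Otherwise it contributes $g(|B|,|B'|)$, and some class has $a_i,b_i>0$. Start with this class and add the other classes meeting $B\cup B'$ one at a time. Condition (ii) applies at each step and gives
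\[
g(|B|,|B'|)\ge\sum_ig(a_i,b_i),
\]
with equality exactly when $B\cup B'$ lies in one class.

Summing over the splits and applying (i) to each $T|C_i$, we obtain $\Gamma_\theta(T)\ge\sum_iF(|C_i|)$. Both sides are right-continuous step functions of $\theta$ that vanish for large $\theta$. Integration thus gives a lower bound on $\Gamma(T)$ that is independent of $T$. It is attained if and only if, for every split $\{B,B'\}$, all pairs of distinct points of $B\cup B'$ have similarity at least $K(B,B')$. This says exactly that $T$ is a generating tree, with the weights $K(B,B')$. Since a generating tree exists, the optimal trees are the generating trees.
\end{proof}

\end{document}
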